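# Regularized learning in arbitrary Banach spaces: exact representer theorems for a dense set of samplings

Claude

*Autonomous unpublished manuscript*

**Abstract** The representer theorem describes a minimizer of a regularized learning scheme, but in a nonreflexive Banach space there may be no minimizer. We prove that in every real Banach space, an arbitrarily small perturbation of the sampling functionals yields an exact minimizer with an exact representation. This holds for any number of samples, every convex or piecewise convex loss function, and every nondecreasing, lower semicontinuous and coercive regularizer. No reflexivity, predual, smoothness or rotundity is assumed. The perturbation cannot be omitted in any nonreflexive space, and the result fails for quasiconvex loss functions.

**Keywords** Representer theorems · Nonreflexive Banach spaces · Nonconvex regularizers · Variational principles · Reproducing kernel Banach spaces

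## 1 Introduction

Regularization selects a function from finitely many measurements by balancing its fit against its size. Let $\mathcal B$ be a real Banach space with closed unit ball $\mathbb B$. We write $\mathbb N_n:=\{1,\dots,n\}$ and $\mathbb R_+:=[0,+\infty)$, and denote the Euclidean norm by $|\cdot|$. Functionals $\nu_j\in\mathcal B^*$, $j\in\mathbb N_n$, define a *sampling operator* $Tf:=(\nu_j(f):j\in\mathbb N_n)$. Given a loss function $\mathcal L:\mathbb R^n\to\mathbb R_+$, which incorporates the observed outputs $y_j$, a regularizer $\phi:\mathbb R_+\to\mathbb R_+$ and $\lambda>0$, we consider

$$\inf\{\mathcal E_T(f):f\in\mathcal B\},\qquad \mathcal E_T(f):=\mathcal L(Tf)+\lambda\phi(\|f\|).\tag{1}$$

The dual elements of $f$ form the set $J(f):=\{\nu\in\mathcal B^*:\nu(f)=\|f\|^2,\ \|\nu\|=\|f\|\}$. A representer theorem provides a minimizer $f_0$ and real constants $c_j$ such that

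$$\sum_{j\in\mathbb N_n}c_j\nu_j\in J(f_0).\tag{2}$$

For Hilbert spaces this goes back to Kimeldorf and Wahba [10]. Zhang and Zhang [18] proved it in uniformly convex and uniformly Fréchet differentiable spaces, for a general loss function and a nondecreasing regularizer, provided that a minimizer exists. They obtained existence from weak compactness. Later work treats reflexive spaces [13], dual spaces sampled by elements of a predual [16, 17], and featured reproducing kernel Banach spaces, which also have a predual [5]. Minimizers in a general Banach space are described in [17] when they exist. For arbitrary spaces and functionals, the closest result is due to Schlegel [14]. It gives approximate solutions whose dual elements lie approximately in the span of the $\nu_j$.

The purpose of this paper is to obtain an exact minimizer satisfying (2) with no hypothesis on $\mathcal B$. We make two assumptions on the scheme.

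- **(A1)** $\phi$ is nondecreasing and lower semicontinuous, and $\phi(t)\to+\infty$ as $t\to\infty$.
- **(A2)** $\mathcal L=\min_i\psi_i\circ L_i$ for finitely many convex functions $L_i:\mathbb R^n\to\mathbb R$ and nondecreasing lower semicontinuous functions $\psi_i:\mathbb R\to\mathbb R_+$.

Assumption (A1) is weaker than the condition on $\phi$ in the existence result of [18]. It allows, for instance, $t^p$ for every $p>0$ and $\log(1+t)$. Assumption (A2) covers:

- all convex losses, including those of regularization networks and of support vector regression and classification;
- the ramp loss and truncated least squares;
- the number of indices $j$ with $y_j\nu_j(f)<0$.

Our main result, Theorem 5, reads as follows. *Under (A1) and (A2), in every real Banach space and for every $n$, the sampling operators for which (1) has a minimizer satisfying (2) are dense in the operator norm.* The loss function, the regularizer and $\lambda$ are left unchanged.

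When both $\mathcal L$ and $\phi$ are convex, optimality is certified by a hyperplane, and the Bishop–Phelps–Bollobás theorem [1, 2] is the natural tool. For a general $\phi$, the image of the ball has to touch a nonconvex set without crossing it, so curvature matters. Stegall's variational principle [15] handles nonconvex functions but requires the Radon–Nikodým property. We therefore prove in Sect. 2 a second order principle valid in all real Banach spaces. In Sect. 3 we show that the set to be touched has almost everywhere at most one concave direction, whatever the value of $n$, and deduce the representer theorem. Section 4 shows that the restrictions in the theorem are needed, and Sect. 5 concludes.

## 2 A second order variational principle

We seek a point at which a slightly perturbed convex function grows quadratically in finitely many directions. Quadratic support inequalities of this kind were singled out by Kadets, López, Martín and Werner [9]. As in the iterations of Ekeland [7] and Preiss [11], each move in our construction is paid for by a monotone quantity. The heat equation supplies the second order information.

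Let $P_t$ be the semigroup generated by the Laplacian $\Delta$ on $\mathbb R^d$. Its kernel $p_t$ satisfies $\|D^jp_t\|_{L^1}=O(t^{-j/2})$. For a bounded measurable function $e$ set

$$\mathcal De(\sigma,t):=\int_0^tP_{t-s}e(\cdot,s)(\sigma)\,ds .$$

This function is continuous, is continuously differentiable in $\sigma$, and satisfies

$$|\mathcal De|\le t\|e\|_\infty,\qquad|\nabla\mathcal De|\le C\sqrt t\,\|e\|_\infty.\tag{3}$$

Here and in the next proof, $C$ denotes constants depending only on $d$. We begin with a gradient bound in the spirit of the growth estimates for the obstacle problem [3].

**Lemma 1** *Let $0<\kappa<\kappa'$. There exists $\delta>0$, depending only on $d,\kappa,\kappa'$, with the following property. If $Q$ is a quadratic polynomial with $\Delta Q=\kappa$, $\|e\|_\infty\le\delta$, and $W:=Q+\mathcal De\ge0$ on $\mathbb R^d\times[0,t_*]$, then*
$$|\nabla W(\sigma,t_*)|^2\le2\kappa'W(\sigma,t_*),\qquad\sigma\in\mathbb R^d.$$

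*Proof* Extend $e$ by $0$ and $W$ by $Q$ to negative times, and translate $(\sigma,t_*)$ to $(0,0)$. For $r>0$ and $-r^2\le t\le0$ put
$$V(\cdot,t):=Q+\int_{-\infty}^{-2r^2}P_{t-s}e(\cdot,s)\,ds.$$
Then $\partial_tV=\Delta V-\kappa$, and the kernel bounds give
$$|W-V|\le2\delta r^2,\quad|\nabla W-\nabla V|\le C\delta r,\quad|D^3V|\le C\delta/r,\quad|\partial_t^2V|\le C\delta/r^2 .$$
Let $w:=W(0,0)$, $q:=\nabla W(0,0)$ and $H:=D^2V(0,0)$. Taylor's formula at the points $(\sigma,0)$, $|\sigma|\le r$, and $(0,-r^2)$ yields

$$0\le w+q\cdot\sigma+\tfrac12\sigma^TH\sigma+C\delta r^2,\qquad 0\le w-(\operatorname{tr}H-\kappa)r^2+C\delta r^2.\tag{4}$$

Take $w'>w$ and $r^2:=w'/\sqrt\delta$. Adding the first inequality at $\sigma$ and $-\sigma$ with $|\sigma|=r$ shows that $H\ge-C\sqrt\delta\,I$. The second shows that $\operatorname{tr}H\le\kappa+C\sqrt\delta$. For small $\delta$ we thus have $H\le\kappa''I$, where $\kappa'':=(\kappa+\kappa')/2$.

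With $w'':=(1+C\sqrt\delta)w'$, (4) now gives $0\le w''+q\cdot\sigma+\kappa''|\sigma|^2/2$ for $|\sigma|\le r$. Choose $\sigma$ opposite to $q$ and of length $(2w''/\kappa'')^{1/2}$, which is at most $r$ for small $\delta$. Then $|q|^2\le2\kappa''w''\le2\kappa'w'$, again for small $\delta$. Letting $w'\downarrow w$ completes the proof. □

**Proposition 2** (Second order variational principle) *Let $\mathcal C\subseteq\mathcal B$ be nonempty, closed, bounded and convex, and let $F:\mathcal C\to\mathbb R_+$ be convex and Lipschitz with infimum $0$. Let $h:\mathcal B\to\mathbb R^d$ be continuous and affine with linear part $\chi$. Suppose that for some $\kappa_i>0$*
$$F\ge\sum_{i\in\mathbb N_d}\frac{h_i^2}{2\kappa_i}\quad\text{on }\mathcal C .$$
*Then for all $\kappa'>\sum_i\kappa_i$ and $\varepsilon>0$ there exist $f_*\in\mathcal C$, $\xi\in\mathcal B^*$ and a linear map $\chi':\mathcal B\to\mathbb R^d$ such that $F(f_*)$, $\|\xi\|$ and $\|\chi'-\chi\|$ are less than $\varepsilon$, and*

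$$F(f)-F(f_*)+\xi(f-f_*)\ge\frac{|\chi'(f-f_*)|^2}{2\kappa'},\qquad f\in\mathcal C.\tag{5}$$

*Proof* After increasing the $\kappa_i$ slightly, we still have $\kappa:=\sum_i\kappa_i<\kappa'$, and for some $c>0$

$$Q_f(\sigma):=F(f)-\sigma\cdot h(f)+\tfrac12\sum_i\kappa_i\sigma_i^2\ge c\,(F(f)+|\sigma|^2),\qquad f\in\mathcal C.\tag{6}$$

Take $\delta$ from Lemma 1 and $\eta>0$ with $\eta(2+\operatorname{diam}\mathcal C)\le\delta$. Put $\eta_k:=2^{-k-2}\eta$ and fix $s_0>0$.

A *rule* on a time interval $S$ is a pair of bounded continuous maps $a:\mathbb R^d\times S\to\mathbb R$ and $z:\mathbb R^d\times S\to\mathcal C$, where $z$ has finite dimensional range. A *control* is a linear map $\Xi:\mathcal B\to L^\infty(\mathbb R^d\times S)$ of norm at most $\eta$. Together they generate the *sources*
$$e_f:=-a+\Xi(f-z),\qquad f\in\mathcal C.$$
Here $\Xi(z):=\sum_lz^l\,\Xi(g_l)$ if $z=\sum_lz^lg_l$ for finitely many $g_l\in\mathcal B$, so that $|\Xi(f-z)|\le\eta\|f-z\|$ almost everywhere. The controls form a convex set, which is compact for weak\* convergence of each $\Xi(f)$.

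We shall fix sources on consecutive intervals starting at time $0$, and set
$$\Gamma_f:=Q_f+\kappa t+\mathcal De_f=P_tQ_f+\mathcal De_f.$$
Each value $\Gamma_f(\sigma,t)$ is a continuous affine function of the control.

*Step 1: the induction.* We construct nested intervals $[t_k,s_k]$ with $t_k<s_k$, numbers $b_k\le\kappa$, and rules $(a_k,z_k)$ on $[t_k,s_k]$ such that:

- (a) the sources are fixed up to time $t_k$, and all $\Gamma_f$ are nonnegative up to that time;
- (b) $b_k\le a_k\le b_k+2\eta-2\eta_k$, and $a_k$ is constant outside a compact set;
- (c) whichever control is used with $(a_k,z_k)$ on $[t_k,s_k]$, some $\Gamma_f$ takes a negative value there.

Start with $t_0:=0$, $b_0:=\kappa$, $a_0:=\kappa+\eta$ and a constant $z_0$ with $F(z_0)<\eta s_0$. Then $\Gamma_{z_0}(0,s_0)=F(z_0)-\eta s_0<0$, so (c) holds.

Given stage $k$, let $t_{k+1}$ be the supremum of the times up to which some control keeps all $\Gamma_f$ nonnegative. By compactness and continuity, one control does so up to $t_{k+1}$ itself. Hence $t_{k+1}<s_k$. We fix this control on $(t_k,t_{k+1})$ and put $G_f:=\Gamma_f(\cdot,t_{k+1})\ge0$.

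The function $G_f$ is convex in $f$. It differs from $\frac12\sum\kappa_i\sigma_i^2$ by a Lipschitz function of $\sigma$, uniformly in $f$. Therefore
$$\omega(\tau):=\sup\{\|P_uG_f-P_{u'}G_f\|_\infty:f\in\mathcal C,\ 0\le u,u'\le\tau\}\to0\quad\text{as }\tau\to0.$$
Choose $s_{k+1}=t_{k+1}+\tau\le s_k$ with $\tau>0$ and $\tau(\kappa+2\eta)+\omega(\tau)\le\eta_k$. If $\max a_k(\cdot,t_{k+1})<b_k+\eta/2$, decrease $\tau$ so that $a_k\le b_k+\eta/2$ on the new interval, and put $b_{k+1}:=b_k-\eta$. Otherwise put $b_{k+1}:=b_k$.

By maximality of $t_{k+1}$, every control used with $(a_k,z_k)$ on $[t_{k+1},s_{k+1}]$ produces a negative value. By compactness, finitely many values $\Gamma_{f_i}(\sigma^{(i)},t_{k+1}+u_i)$, $0<u_i\le\tau$, suffice to detect this. As the control varies, the vectors of these values form a compact convex set disjoint from the nonnegative orthant. Separation gives $\alpha_i\ge0$ such that, for every control,
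$$\sum_i\alpha_i\Gamma_{f_i}(\sigma^{(i)},t_{k+1}+u_i)<0.$$

Let $\mu_i$ be the measure with density $\alpha_ip_{t_{k+1}+u_i-s}(\sigma^{(i)}-\sigma)$ on $\mathbb R^d\times(t_{k+1},t_{k+1}+u_i)$. Set
$$\mu:=\sum_i\mu_i,\qquad\bar f:=\sum_i\frac{d\mu_i}{d\mu}f_i,\qquad I_0:=\sum_i\alpha_iP_{u_i}G_{f_i}(\sigma^{(i)})\ge0.$$
For any rule $(a,z)$ and any control on the new interval, Duhamel's formula gives

$$\sum_i\alpha_i\Gamma_{f_i}(\sigma^{(i)},t_{k+1}+u_i)=I_0+\int\big(\Xi(\bar f-z)-a\big)\,d\mu.\tag{7}$$

Controls given by simple $\mathcal B^*$-valued functions show that the supremum of $\int\Xi(\bar f-z)\,d\mu$ is $\eta\int\|\bar f-z\|\,d\mu$. It is attained by compactness. Thus

$$I_0+\int\big(\eta\|\bar f-z_k\|-a_k\big)\,d\mu<0.\tag{8}$$

In particular $I_0\le(\kappa+2\eta)\|\mu\|$, where $\|\mu\|=\sum\alpha_iu_i$. By convexity,
$$\int G_{\bar f}\,d\mu\le\sum_i\alpha_i\int_0^{u_i}P_uG_{f_i}(\sigma^{(i)})\,du\le\tau I_0+\omega(\tau)\|\mu\|\le\eta_k\|\mu\|.$$

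Add this to (8), and approximate $\bar f$ almost everywhere by continuous maps into the convex hull of the $f_i$. Dominated convergence yields such a map $z_{k+1}$ with

$$I_0+\int\big(\eta\|\bar f-z_{k+1}\|+\pi_k-\eta_k-a_k\big)\,d\mu<0,\tag{9}$$

where
$$\pi_k(\sigma,t):=\eta\|z_{k+1}(\sigma,t)-z_k(\sigma,t)\|+\Gamma_{z_{k+1}(\sigma,t)}(\sigma,t_{k+1})\ge0.$$
Define
$$a_{k+1}:=\max\{b_{k+1},\,a_k+\eta_k-\pi_k\}.$$
Property (c) follows from (7) and (9). Property (b) follows from the choice of $b_{k+1}$ and from the fact that $\pi_k\to\infty$ as $|\sigma|\to\infty$, uniformly in $t$.

*Step 2: the limit point.* If $a_k\le0$ everywhere, the zero control would contradict (c). Hence $b_k>-2\eta$, and there is $k_0\ge1$ such that $b_k$ equals a constant $b$ for $k\ge k_0$. For these $k$ there is a point $\sigma^k$ with $a_k(\sigma^k,t_{k+1})\ge b+\eta/2$.

Since $\sum_{j\ge k_0}\eta_j\le\eta/4$, descending induction on $j$ shows that at $(\sigma^k,t_{k+1})$ we have $a_{j+1}>b$, and hence $a_{j+1}=a_j+\eta_j-\pi_j$, for $k_0\le j<k$. Summing gives
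$$\sum_{j=k_0}^{k-1}\pi_j(\sigma^k,t_{k+1})\le2\eta .$$
The term $\pi_{k_0}$ shows that the $\sigma^k$ are bounded. Let $\sigma_*$ be a cluster point and $t_*:=\lim t_k$. By continuity, $\sum_{j\ge k_0}\pi_j(\sigma_*,t_*)\le2\eta$. Consequently $z_j(\sigma_*,t_*)$ is a Cauchy sequence, and its limit $f_*\in\mathcal C$ satisfies $\Gamma_{f_*}(\sigma_*,t_*)=0$.

*Step 3: the inequality.* Let $b(t):=b_k$ on $[t_k,t_{k+1})$. On $[0,t_*]$ the function
$$\Gamma_f+\int_t^{t_*}(\kappa-b(s))\,ds=Q_f+\int_0^{t_*}(\kappa-b(s))\,ds+\mathcal D(e_f+b)$$
is nonnegative, and $|e_f+b|\le\delta$. Lemma 1 gives $|\nabla\Gamma_f|^2\le2\kappa'\Gamma_f$ at $(\sigma_*,t_*)$ for all $f\in\mathcal C$. In particular, both $\Gamma_{f_*}$ and its gradient vanish there.

With $\Xi$ the concatenation of the fixed controls,
$$\Gamma_f-\Gamma_{f_*}=F(f)-F(f_*)-\sigma\cdot\chi(f-f_*)+\mathcal D\,\Xi(f-f_*).$$
So (5) holds with
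$$\xi(g):=-\sigma_*\cdot\chi(g)+(\mathcal D\,\Xi g)(\sigma_*,t_*),\qquad\chi'(g):=\chi(g)-\nabla(\mathcal D\,\Xi g)(\sigma_*,t_*).$$
Finally, $\Gamma_{f_*}(\sigma_*,t_*)=0$ implies $Q_{f_*}(\sigma_*)\le\delta s_0$. By (3) and (6), all the required bounds hold when $s_0$ is small. □

## 3 Representer theorems

The constant $\kappa'$ in (5) must exceed the sum of the $\kappa_i$. Curvature can therefore be kept almost intact in one direction, at the expense of the others. We show that one direction is all that (1) requires.

Call a closed set $Z\subseteq\mathbb R^n$ *swept* if there are finitely many convex functions $L_i:\mathbb R^n\to\mathbb R$ and finitely many *exceptional* convex subsets of $Z$ with the following property. For each $z\in Z$ outside the exceptional sets, there are $i$ and $r>0$ such that

$$\inf L_i<L_i(rz),\qquad\{z':L_i(rz')\le L_i(rz)\}\subseteq Z.\tag{10}$$

Finite unions and invertible linear images of swept sets are swept. We write points of $\mathbb R^n$ as $(a,b)\in\mathbb R\times\mathbb R^d$, $d=n-1$. We use Alexandrov's theorem: a finite convex function on $\mathbb R^d$ has a second order Taylor expansion almost everywhere [4, Theorem A.2].

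**Lemma 3** *Let $Z$ be swept, let $O$ be a bounded open set meeting $Z$, and let $\delta>0$. Set*

$$\zeta(\sigma):=\min\Big\{a+\frac{|\sigma-b|^2}{2\delta}:(a,b)\in Z\cap\overline O\Big\}.\tag{11}$$

*For almost every $\sigma$, the function $\zeta$ has a second order expansion at $\sigma$, the minimizer $z(\sigma)$ is unique, and if $z(\sigma)\in O$ then $D^2\zeta(\sigma)$ has at most one negative eigenvalue.*

*Proof* The function $\zeta-|\cdot|^2/2\delta$ is concave, so Alexandrov's theorem applies. Where $g:=\nabla\zeta(\sigma)$ exists, the minimizer must be
$$z=(\zeta(\sigma)-\delta|g|^2/2,\ \sigma-\delta g).$$
The gradient at $z$ of the function minimized in (11) is $\mathbf n:=(1,-g)$. Hence, if $z\in O$, then $z$ minimizes the linear form $\mathbf n$ on every convex subset of $Z$ containing $z$. For two points of differentiability, direct computation gives

$$\mathbf n\cdot(z-z')=\zeta(\sigma)+g\cdot(\sigma'-\sigma)-\zeta(\sigma')+\tfrac\delta2|g-g'|^2.\tag{12}$$

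For a plane $\Pi$ spanned by rational vectors and $N\in\mathbb N$, let $E$ be the Borel set of points of differentiability with $z(\sigma)\in O$ and
$$\zeta(\sigma+h)\le\zeta(\sigma)+g\cdot h-|h|^2/N\qquad\text{for }h\in\Pi,\ |h|\le1/N.$$
These countably many sets cover the points with $z(\sigma)\in O$ at which the Hessian has two negative eigenvalues. By Fubini's theorem, it suffices to show that a subset $E'$ of $E$ has area zero if it lies in a translate of $\Pi$ and has diameter at most $1/N$.

On $E'$, (12) gives $\mathbf n\cdot(z-z')\ge|\sigma-\sigma'|^2/N$. So each exceptional set contains $z(\sigma)$ for at most one $\sigma\in E'$. At the other points (10) holds. The normal cone to a sublevel set of a finite convex function, at a boundary point that is not a minimizer, is generated by the subdifferential [12, Corollary 23.7.1]. Thus $-\mu\mathbf n\in\partial L_i(rz)$ for some $\mu>0$.

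Divide these points into countably many classes, in each of which $i$ is fixed and $r,\mu\ge c$ for some $c>0$. Put $A:=\mu\,\mathbf n\cdot z$. Within a class, monotonicity of $\partial L_i$ gives $(\mu\mathbf n-\mu'\mathbf n')\cdot(r'z'-rz)\ge0$, that is,
$$(r'-r)(A-A')\ge r'\mu\,\mathbf n\cdot(z-z')+r\mu'\,\mathbf n'\cdot(z'-z)\ge\frac{2c^2}N|\sigma-\sigma'|^2.$$
The left side is at most $\frac14\big((r'-A')-(r-A)\big)^2$. Hence $\sigma$ is a Lipschitz function of the real number $r-A$, and the class has area zero. □

**Proposition 4** (Attained contact) *Let $T:\mathcal B\to\mathbb R^n$ be bounded and surjective, and put $K:=\overline{T(\mathbb B)}$. Let $Z=-Z$ be a swept set that meets $K$ but not its interior. Then arbitrarily close to $T$ there is an operator $T'$ for which there exist $f_*\in\mathcal B$ and a linear combination $\nu_*$ of the coordinates of $T'$ with*
$$\|f_*\|=\|\nu_*\|=\nu_*(f_*)=1,\qquad T'(\mathbb B)\cap Z=\{T'f_*,-T'f_*\}.$$

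*Proof* For $n=1$, take a nearby functional of the same norm that attains its norm. Such functionals exist by the Bishop–Phelps theorem [1]. Let $n\ge2$.

*Step 1: localizing the contact.* Choose linear coordinates with $(1,0)\in Z\cap K$ and $K\subseteq\{|a|\le1\}$. For small $e>0$ let $K_1:=\{(a,(1-e)b):(a,b)\in K\}$. This compression also appears in [9]. If $(a',b)\in K_1$, then
$$(a,b)=(1-e)\Big(a',\frac b{1-e}\Big)+e\Big(a'-\frac{a'-a}e,\,0\Big)$$
is interior to $K$ whenever $|a'-(a'-a)/e|<1$. It follows that $Z\cap K_1=M\cup(-M)$ for a nonempty compact set $M\subseteq\{a=1\}$. It also follows that $a'\le a$ whenever $(a',b)\in K_1$, $(a,b)\in Z$ and $a\ge1-e/2$.

Let $\hat z=(1,\hat b)$ maximize $|b|$ on $M$. The linear form $\ell(a,b):=\hat b\cdot b-|\hat b|^2a$ vanishes at $\hat z$ and is negative on the rest of $M$. For $t>0$ put $H_t(a,b):=(a+t\ell(a,b),b)$. By the last implication, a point of $Z\cap H_tK_1$ close to $M$ is the image of a point at which $\ell\ge0$. Therefore the sets $Z\cap H_tK_1$, which contain $\pm\hat z$, converge to $\{\pm\hat z\}$ as $t\to0$. Multiply $H_tK_1$ by the minimum of its gauge on $Z$. This factor is at most $1$ and tends to $1$, and the new body meets $Z$ only on its boundary.

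All these changes are linear and close to the identity. Replace the coordinate $b$ by $b-a\hat b$, write $R_\rho:=\{|a|<\rho,\ |b|<\rho\}$, and fix $\rho>0$ with $R_{8\rho}\subseteq K_1$. Taking $t$ small and renaming $T$ and $K$, we may assume that

$$R_{4\rho}\subseteq K,\qquad Z\cap K\subseteq O\cup(-O),\qquad O:=(1,0)+R_\rho,\qquad\rho\le1/8.\tag{13}$$

Let $Z_+:=Z\cap\overline O$. If $(a,b)\in Z_+$, then $(0,b)$ is interior to $K$. Hence

$$(a,b)\in Z_+,\ (a',b)\in K\quad\Longrightarrow\quad a'\le a.\tag{14}$$

*Step 2: a nondegenerate contact.* We use inf- and sup-convolutions with a generic linear tilt, as in Jensen's lemma [4, Lemma A.3]. Define $\zeta$ by (11), and put
$$k(\sigma):=\max\Big\{a-\frac{|\sigma-b|^2}{2\delta}:(a,b)\in K\Big\},\qquad\Phi:=\zeta-k.$$
Both $k$ and $\Phi-|\cdot|^2/\delta$ are concave, and $\Phi$ grows quadratically.

Let $\sigma$ and $\sigma'$ minimize $\Phi-p\cdot(\,\cdot\,)$ and $\Phi-p'\cdot(\,\cdot\,)$, respectively. Semiconcavity gives $p=\nabla\Phi(\sigma)$ and $(p'-p)\cdot h\le|\sigma'-\sigma+h|^2/\delta$ for all $h$. Thus $|p'-p|\le4|\sigma'-\sigma|/\delta$. Consequently, for almost every $p$ the minimizers avoid any prescribed null set.

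For almost every $p$, the convex conjugate $\Phi^*$ also has a second order expansion at $p$. The minimizer is then the single point $\sigma=\nabla\Phi^*(p)$, and the Fenchel–Young inequality shows that $\Phi(\sigma+h)-\Phi(\sigma)-p\cdot h\ge c|h|^2$ for small $h$ and some $c>0$.

We may therefore choose $|p|\le\delta$ such that the minimizer $\sigma$ is unique, the conclusion of Lemma 3 holds at $\sigma$, the function $k$ has a second order expansion there, and $D^2\Phi(\sigma)>0$. Let $z=(a_1,b_1)\in Z_+$ and $z'=(a_2,b_2)\in K$ be optimal for $\zeta(\sigma)$ and $k(\sigma)$. If $(a_0,b_0)\in Z_+\cap K$, then $\Phi(b_0)\le0$, so
$$a_1-a_2+\frac{|\sigma-b_1|^2+|\sigma-b_2|^2}{2\delta}\le p\cdot(\sigma-b_0).$$
By (14) and compactness, $z-z'\to0$ as $\delta\to0$. By (13), $z\in O$ for small $\delta$. Fix such a $\delta$.

With $g:=\nabla k(\sigma)$, put
$$\alpha(h):=k(\sigma)+g\cdot h-k(\sigma+h),\qquad\beta(h):=\zeta(\sigma)+(g+p)\cdot h-\zeta(\sigma+h).$$
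Both vanish to first order at $0$. Moreover $\alpha\ge0$, and $\alpha(h)>\beta(h)$ for $h\ne0$. Writing $Tf=(a,b)$, define the affine maps
$$h(f):=b-b_2,\qquad u(f):=a_2-a+g\cdot h(f).$$
Using $(a,b)$ as a competitor for $k(\sigma+b-b_2)$ gives

$$u\ge\alpha(h)\quad\text{on }\mathbb B.\tag{15}$$

In the same way, the definition of $\zeta(\sigma+b-b_1)$ gives

$$a_1-a+(g+p)\cdot(b-b_1)\le\beta(b-b_1),\qquad(a,b)\in Z_+.\tag{16}$$

*Step 3: attaining the contact.* We claim that there are continuous affine maps $u',h'$, arbitrarily close to $u,h$ uniformly on $\mathbb B$ and vanishing at a common point $f_*\in\mathbb B$, such that

$$u'\ge\beta(h')\ \text{ on }\mathbb B,\quad\text{with strict inequality where }h'\ne0.\tag{17}$$

To prove this, choose coordinates for $h$ in which $D^2(\alpha-\beta)(0)=I$ and $D^2\alpha(0)=\operatorname{diag}(\gamma_i)$, with $\gamma_1\ge\dots\ge\gamma_d\ge0$. Then $D^2\beta(0)=\operatorname{diag}(\gamma_i-1)$, and Lemma 3 shows that $\gamma_i\le1$ for $i\ge2$.

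Let $l$ be the number of positive $\gamma_i$, and put $h^0:=(h_i:i>l)$. Taking $\theta_1$ near $1$ and the others small, we find $\theta_1,\dots,\theta_l>0$ with $\sum\theta_i<1$ and $\theta_i\gamma_i>\gamma_i-1$. Choose $0<\omega<1/3$ with
$$\omega<\gamma_i,\qquad\theta_i(\gamma_i-\omega)>\gamma_i-1+\omega\qquad(i\le l),$$
and then $r>0$ such that for $|h|\le2r$

$$\alpha(h)\ge\tfrac12\sum_i(\gamma_i-\omega)h_i^2,\qquad\beta(h)\le\tfrac12\sum_i(\gamma_i-1+\omega)h_i^2.\tag{18}$$

On $\mathcal C:=\{f\in\mathbb B:|h(f)|\le2r\}$, the convex function $F:=u+\omega|h^0|^2$ satisfies

$$F\ge\tfrac12\sum_{i\le l}(\gamma_i-\omega)h_i^2+\tfrac\omega2|h^0|^2.\tag{19}$$

Its infimum is $0$ because $z'\in K$. Apply Proposition 2 to the functions $(\theta_i(\gamma_i-\omega))^{1/2}h_i$, $i\le l$, with $\kappa_i=\theta_i$ and $\kappa'=1$. If $l=0$, apply it to a single zero function. We obtain $f_*$ with $F(f_*)$ small, a small $\xi$, and affine functions $h_i'$, $i\le l$, that vanish at $f_*$ and have linear parts close to those of the $h_i$, such that on $\mathcal C$
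$$F(f)-F(f_*)+\xi(f-f_*)\ge\tfrac12\sum_{i\le l}\theta_i(\gamma_i-\omega)h_i'(f)^2.$$

Complete $h'$ by $(h')^0:=h^0-h^0(f_*)$, and put
$$u'(f):=u(f)-u(f_*)+\xi(f-f_*)+2\omega\,h^0(f_*)\cdot(h')^0(f).$$
By (19) and $0\le u\le F$, the maps $u',h'$ are as close to $u,h$ as we wish. On $\mathcal C$ they satisfy
$$u'\ge\tfrac12\sum_{i\le l}\theta_i(\gamma_i-\omega)(h_i')^2-\omega|(h')^0|^2.$$
If $f\in\mathbb B$ and $|h'(f)|\le r$, then $f\in\mathcal C$, and (17) follows from (18). If $|h'(f)|>r$, then $|h(f)|\ge r/2$. On that part of $\mathbb B$, (15) bounds $u-\beta(h)$ below by a positive constant, so (17) follows from uniform continuity. The claim is proved.

Define the affine map
$$Af:=\big(a_1+(g+p)\cdot h'(f)-u'(f),\ b_1+h'(f)\big).$$
Then $Af_*=z$, and (16) and (17) give $A(\mathbb B)\cap Z_+=\{z\}$. By (17), $A(\mathbb B)$ contains no point $z+(t,0)$ with $t>0$, so $z$ lies on its boundary. Choosing first $\delta$ and then the errors in the claim small, we make $A$ as close to $T$ on $\mathbb B$ as we wish.

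*Step 4: removing the translation.* The linear part $S$ of $A$ is close to $T$, so it has a right inverse of uniformly bounded norm. Thus $Af=S(f+w)$, where $\tau:=\|w\|$ is small. A supporting hyperplane to $A(\mathbb B)$ at $z$ gives $\nu_*=c\cdot S$ with $\|\nu_*\|=\nu_*(f_*)=\|f_*\|=1$. Set
$$T'f:=(1-\tau)Sf+\nu_*(f)\,S(\tau f_*+w).$$
This operator is close to $T$. It satisfies $T'f_*=z$ and $c\cdot T'=(1+\nu_*(w))\nu_*$.

By (13) and compactness, $T'(\mathbb B)\cap Z\subseteq O\cup(-O)$ and $R_{3\rho}\subseteq S(\mathbb B)$. Suppose that $f\in\mathbb B$ and $T'f\in Z\cap O$. Then $S(f-f_*)\in R_{3\rho}\subseteq S(\mathbb B)$, so $t:=\nu_*(f)\in[0,1]$. The vector
$$\tilde f:=(1-\tau)f+\tau tf_*-(1-t)w$$
lies in $\mathbb B$, and $A\tilde f=T'f$. Hence $T'f=z$. The set $-O$ is handled by symmetry. □

We can now prove the main result.

**Theorem 5** (Representer theorem, arbitrary Banach space) *Let $\mathcal B$ be a real Banach space and assume (A1) and (A2). For all $\nu_j\in\mathcal B^*$, $j\in\mathbb N_n$, and $\varepsilon>0$, there exist $\nu_j'\in\mathcal B^*$ with $\|\nu_j'-\nu_j\|<\varepsilon$ such that*
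$$\inf\{\mathcal L((\nu_j'(f):j\in\mathbb N_n))+\lambda\phi(\|f\|):f\in\mathcal B\}$$
*has a minimizer $f_0$ satisfying $\sum_{j\in\mathbb N_n}c_j\nu_j'\in J(f_0)$ for some real constants $c_j$.*

*Proof* If $\mathcal B$ is finite dimensional, then (1) has a minimizer. We may take it of least norm among the vectors with the same samples. The Hahn–Banach theorem then gives a dual element vanishing on $\ker T$, which is (2).

Otherwise the surjective sampling operators are dense, and we may assume that $T$ is one. Let $q(v):=\inf\{\|f\|:Tf=v\}$, the gauge of $K:=\overline{T(\mathbb B)}$. The minimum
$$m:=\min\{\mathcal L(v)+\lambda\phi(q(v)):v\in\mathbb R^n\}$$
is attained at some $v_0$, and $\mathcal E_T\ge m$. If $\mathcal E_T(0)=m$, we take $f_0=0$. Assume that $\mathcal E_T(0)>m$, so that $v_0\neq0$, and set
$$Z_0:=\{v/r:r>0,\ \mathcal L(v)+\lambda\phi(r)<m\},\qquad Z_1:=\overline{Z_0}\cup\{v_0/q(v_0)\},\qquad Z:=Z_1\cup(-Z_1).$$
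Since $\phi$ is nondecreasing, $Z_0\cap K=\emptyset$. Thus $Z$ meets $K$ but not its interior.

We verify that $Z$ is swept. Let $z\in\overline{Z_0}$. Passing to a subsequence, we find $i$, $z_k\to z$ and $r_k>0$ with
$$\psi_i(L_i(r_kz_k))+\lambda\phi(r_k)<m.$$
The $r_k$ are bounded by (A1). They stay away from $0$ by lower semicontinuity, because $\mathcal E_T(0)>m$. We may assume that $r_k\to r>0$, and then

$$\mathcal L(rz)+\lambda\phi(r)\le m.\tag{20}$$

Suppose that $\inf L_i<L_i(rz)$. Every $z'$ with $L_i(rz')<L_i(rz)$ satisfies $L_i(r_kz')\le L_i(r_kz_k)$ for large $k$, and so lies in $Z_0$. Taking closures gives (10). If instead $rz$ minimizes $L_i$, then $z=\lim rz/r_k$ lies in the closure of
$$\{v/s:v\in\arg\min L_i,\ s>0,\ \psi_i(\min L_i)+\lambda\phi(s)<m\}\subseteq Z_0.$$
This set is convex because $s$ ranges over an interval. These closures and the point $v_0/q(v_0)$ serve as exceptional sets. Hence $Z_1$ and $Z$ are swept.

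Take $T'$, $f_*$ and $\nu_*$ from Proposition 4, and let $t_0$ minimize the lower semicontinuous coercive function $t\mapsto\mathcal E_{T'}(tf_*)$ on $\mathbb R$. Every point of $Z_1$ satisfies (20) for some $r>0$, so $\mathcal E_{T'}(t_0f_*)\le m$.

If $\mathcal E_{T'}(f)<m$, then $f\ne0$ and $T'f/\|f\|\in T'(\mathbb B)\cap Z$. Hence $T'f=\pm\|f\|T'f_*$, and
$$\mathcal E_{T'}(f)=\mathcal E_{T'}(\pm\|f\|f_*)\ge\mathcal E_{T'}(t_0f_*).$$
Therefore $f_0:=t_0f_*$ is a minimizer, and $t_0\nu_*\in J(f_0)$. □

The perturbation can be moved from the samples to the regularization term. Point evaluations then remain exact, and the space keeps its isometric type.

**Corollary 6** (Representer theorem, point evaluations) *Let $\mathcal B$ be a real Banach space of functions on which the evaluations $\delta_{x_j}$, $j\in\mathbb N_n$, are continuous. Assume (A1) and (A2). For every $\varepsilon>0$ there is an invertible operator $R$ on $\mathcal B$, with $\|R-I\|<\varepsilon$ and $\operatorname{rank}(R-I)\le n$, such that*
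$$\inf\{\mathcal L((f(x_j):j\in\mathbb N_n))+\lambda\phi(\|Rf\|):f\in\mathcal B\}$$
*has a minimizer with a dual element, for the norm $\|R\cdot\|$, of the form $\sum_jc_j\delta_{x_j}$.*

*Proof* Restricting $\mathcal L$ to the range of $T$ preserves (A2), so we may assume that $T$ has a right inverse $T^+$. With $T'$ from Theorem 5, put $R:=(I+T^+(T'-T))^{-1}$. Then $T=T'R$, and the objective equals $\mathcal E_{T'}(Rf)$. □

## 4 Necessity of the restrictions

We first consider the perturbation. Let $n=1$ and $\nu\ne0$. The function $(\nu(f)-1)^2+\|f\|^2$ has a minimizer exactly when $\nu$ attains its norm. By James's theorem [8], every nonreflexive space carries a functional that does not. On $c_0$ only the finitely supported functionals do, so the dense set in Theorem 5 can be of first category.

The existence result of [18] admits every continuous loss function. In a general Banach space this is impossible, even if the loss is quasiconvex, that is, has convex sublevel sets.

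**Theorem 7** (Failure for a quasiconvex loss) *There exist a real Banach space $\mathcal B$, a Lipschitz quasiconvex loss $\mathcal L:\mathbb R^3\to\mathbb R_+$, a continuous $\phi$ satisfying (A1), and a nonempty open set of sampling operators for which (1), with $\lambda=1$, has no minimizer.*

*Proof* *The scheme.* Let $\mathbb S$ be the unit sphere of $\mathbb R^3$. Hilbert's square-filling curve is Hölder continuous of exponent $1/2$. Composing it with a small chart gives $\theta:[0,1]\to\mathbb S$ with $|\theta(s)-\theta(t)|^2\le|s-t|$, whose image contains a neighborhood of $(1,0,0)$ in $\mathbb S$. Put $\phi(t):=\log\max(2t,1)$ and
$$\mathcal L(v):=\max\Big\{0,\ 4-3\theta(0)\cdot v,\ \max_{0\le s\le1}\big[1-s-3(\theta(s)\cdot v-e^s)_+\big]\Big\}.$$
This is a supremum of uniformly Lipschitz monotone functions of linear forms, so it is Lipschitz and quasiconvex.

For $s\le t$ and $u:=t-s$, concavity in $u$ gives
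$$e^t\theta(t)\cdot\theta(s)-e^s\ge e^u(1-u/2)-1\ge u/3.$$
This yields the first inequality below. The others follow by treating $|v|\le1$, $1\le|v|\le e$ and $|v|\ge e$ separately:

$$\mathcal L(e^t\theta(t))\le1-t,\qquad\mathcal L(v)\ge1-\log|v|\ \ (|v|\ge\tfrac13),\qquad\mathcal L(v)\ge3\ \ (|v|\le\tfrac13).\tag{21}$$

*The space.* Let $\gamma:=10^{-3}$ and $0<\delta\le\gamma$. Let $Y$ consist of the pairs $y=(w,(g_k)_{k\ge1})$ such that $w$ is odd, positively homogeneous of degree one and $C^2$ on $\mathbb R^3\setminus\{0\}$, the functions $g_k\in C(\mathbb S;\mathbb R^2)$ tend uniformly to $0$, and
$$(w,\Delta w)=\delta\sum_{k\ge1}2^{-k}g_k\quad\text{on }\mathbb S.$$
It is a Banach space under the norm $\max\{2\max_{\mathbb S}\|D^2w\|,\ \max_k\|g_k\|_\infty\}$.

If $\|y\|\le1$, then $|\sigma|+w(\sigma)$ is convex. It is the support function of a body $K_w$ that lies between the centered balls of radii $1\pm\delta$, and $K_{-w}=-K_w$. Hence
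$$\mathbb B:=\{(v,y):\|y\|\le1,\ v\cdot\sigma\le1+w(\sigma)\text{ for all }\sigma\in\mathbb S\}$$
is the unit ball of an equivalent norm on $\mathcal B:=\mathbb R^3\times Y$.

Let $T(v,y):=(v_1,(1-\gamma)v_2,(1-\gamma)v_3)$. Consider any $T'(v,y)=Av+Sy$ with $\|T'-T\|<\delta$, and put $R:=\|T'\|$. Then $\|A-I\|\le2\gamma$ and $|R-1|\le2\gamma$. The body $\overline{T'(\mathbb B)}$ is within $2\delta$ of an ellipsoid whose only longest axis is the first coordinate axis. We fix $\delta$ so small that every such body contains $R\theta(t)$ for some $t$.

By (21), $\inf\mathcal E_{T'}\le1+\log(2/R)$. If a minimizer $f$ existed, (21) would force $f\ne0$ and $|T'f|=R\|f\|$. Write $f/\|f\|=(v_0,y_0)$, let $w_0$ be the first component of $y_0$, and put $p:=T'(v_0,y_0)$ and $\sigma_0:=A^Tp/|A^Tp|$.

*A curvature bound.* Suppose that $\|y\|\le1$, $Sy=Sy_0$ and $v_0\in K_w$. For $v\in K_w$ we have $|p+A(v-v_0)|\le|p|$. Hence $|v-v_0|^2\le2R_1\sigma_0\cdot(v_0-v)$ with $R_1:=1.01$. So $K_w$ lies in the ball of radius $R_1$ about $v_0-R_1\sigma_0$, and the two support functions agree at $\sigma_0$. Comparing their derivatives gives

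$$v_0=\sigma_0+\nabla w(\sigma_0),\qquad D^2w(\sigma_0)\le0.01\,I.\tag{22}$$

This applies to $y_0$. Since $\Delta w_0(\sigma_0)\ge-\delta$ and the radial eigenvalue is zero, $\|D^2w_0(\sigma_0)\|\le0.02$.

*The contradiction.* We use the classical fact that the Laplacian does not bound the Hessian in the supremum norm [6]. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. In orthonormal coordinates $\sigma=(t,b)$ with $\sigma_0=(1,0)$, set
$$\Omega(b):=\tfrac14b_1b_2\,\eta\big(N^{-1}\log(|b|/\rho)\big),\qquad w_1(t,b):=t\,\Omega(b/t),\qquad w_1(0,b):=0.$$
On $\mathbb S$, the function $w_1$ is supported within distance $\rho$ of $\pm\sigma_0$, and
$$|w_1|+|\Delta w_1|=O(\rho^2+N^{-1}),\qquad\|D^2w_1\|\le\tfrac14+O(\rho^2+N^{-1}).$$
Moreover $\nabla w_1(\sigma_0)=0$, and $D^2w_1(\sigma_0)$ has the eigenvalue $1/4$.

Choose $k$ such that the entry $g_k$ of $y_0$ has norm at most $1/2$. Let $y_1\in Y$ have first component $w_1$ and the single nonzero entry $2^k\delta^{-1}(w_1,\Delta w_1)$ in position $k$. For small $\rho$ and large $N$, continuity of $D^2w_0$ gives $\|y_0\pm y_1\|\le1$.

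The point $v_0$ lies in both bodies $K_{w_0\pm w_1}$, since it is the gradient of their support functions at $\sigma_0$. Thus $|p\pm Sy_1|\le|p|$, which forces $Sy_1=0$. Now (22) applies to $y_0+y_1$ and gives $1/4-0.02\le0.01$, a contradiction. □

## 5 Conclusion

For piecewise convex losses and nondecreasing regularizers satisfying (A1), a small perturbation of the sampling operator replaces all the geometric hypotheses of [18], both for the existence of a minimizer and for its representation. The proof combines a variational principle that preserves curvature in one direction with the fact that the regularizer creates at most one concave direction.

Two questions remain open here. We worked over the real field, so in a complex space our result supplies only real linear perturbations. Also, the proof relies on compactness and on generic choices, and it gives no algorithm for computing the perturbation.
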